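# The Number of Spikes of the Price of Anarchy in Affine Routing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a nonatomic routing game with affine costs and one origin-destination pair. Cominetti, Dose and Scarsini proved that its price of anarchy, as a function of the demand, can have a strict local maximum, or *spike*, only at one of the finitely many breakpoints where the set of shortest paths changes. We determine how many spikes there can be. On multigraphs with $m$ edges and a fixed number $n\ge3$ of vertices, the largest number of spikes and the largest number of breakpoints are both $\Theta(m^{n-2})$. If $n$ is allowed to grow, both are $(m/n)^{(1+o(1))(n-2)}$ as $m/n\to\infty$. On graphs without parallel edges, both lie between $n^{(1/2-o(1))n}$ and $n^{(1+o(1))n}$. All the spikes that we construct can be given heights arbitrarily close to the worst-case value $4/3$.

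## 1. Introduction

In a nonatomic routing game, a continuum of drivers crosses a congested network, and each driver takes a fastest path. The price of anarchy (PoA) compares the resulting total delay with the smallest one that a planner could achieve. With affine delays it never exceeds $4/3$ (Roughgarden and Tardos, 2002). On a given network it rises and falls with the demand, and its graph shows sharp spikes.

Cominetti, Dose and Scarsini (2024a) set out to explain the shape and the number of these spikes. For affine costs they settled the shape. They showed that each set of shortest paths is in force on a single interval of demands, and that spikes occur only at the breakpoints between these intervals. For a network with $m$ edges, this gives fewer than $2^m$ spikes.

There are two ways in which that count might be wasteful. Most sets of edges might never be active, and most breakpoints might not be spikes. We measure both losses.

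### 1.1. Our contribution

Let $S(n,m)$ and $B(n,m)$ be the largest numbers of spikes and of breakpoints among affine networks with one origin-destination pair, at most $n$ vertices and at most $m$ edges. Parallel edges are allowed, as in the model of Cominetti et al. (2024a). For $n\ge3$ and $m\ge2n$, Theorem 5.3 gives

$$
\Big(\frac{m}{8\ell n}\Big)^{n-2}\le S(n,m)\le B(n,m)\le 15n\Big(\frac{3m}{n}\Big)^{n-2},
\qquad \ell=\min\{n-2,\lfloor\log_2(m/n)\rfloor\}.
$$

So for fixed $n$ the bound $2^m$ improves to $O(m^{n-2})$, and no further. Passing from breakpoints to spikes then gains at most a constant factor in the worst case.

The lower bound must overcome two difficulties. First, the familiar nesting of Wheatstone networks spends two vertices per level, whereas the exponent $n-2$ requires a factor of order $m$ from every nonterminal vertex. Second, a breakpoint is a spike only if the slope of the equilibrium cost jumps across a critical value, and this value drifts with the demand. We give an operation that adds one vertex and reproduces $k$ times both the equilibrium cost curve of a network and the drift that makes its breakpoints spikes.

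Rapid growth does not depend on parallel edges. Theorem 6.1 gives networks without them that have $n^{(1/2-o(1))n}$ spikes. There the upper bound is $n^{(1+o(1))n}$, and we do not determine the constant in the exponent.

### 1.2. Related work

The equilibrium model goes back to Wardrop (1952) and Beckmann et al. (1956). Oscillations of the PoA were observed by Youn et al. (2008) and O'Hare et al. (2016). What happens at a single breakpoint is studied by Cominetti et al. (2024b) and Verbree and Cherukuri (2023). D'Ambrosio (2026) shows that with quartic BPR costs a local maximum can occur between breakpoints.

Klimm and Warode (2019, 2022) trace the equilibrium as a function of the demand, building on the method of Katzenelson (1965) for electrical networks. Their nested Wheatstone networks have $O(n)$ edges and $2^{\Omega(n)}$ breakpoints. Bounds of the same form hold for linear minimum-cost flows (Zadeh, 1973) and for equilibria parametrized by a price (Griesbach et al., 2025). These are the strongest published lower bounds that we know of, and they count breakpoints rather than spikes.

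Meunier and Pradeau (2019) enumerate the possible supports of an equilibrium through a hyperplane arrangement, which has $O(m^{n-1})$ cells for one class of users and fixed $n$. Our upper bound uses their idea and saves one dimension.

Multiplying the complexity of a curve with each new dimension is the principle behind deformed products (Amenta and Ziegler, 1999) and zonotopes with large planar sections (Rörig et al., 2009). Here it has to be carried out within a network with affine costs. We also borrow the idea of an operating point from circuit theory (Lemma 4.4), and the double cover of Gremban (1996) (Section 6).

### 1.3. Organization of the paper

Section 2 fixes the model and Section 3 proves the upper bound. Section 4 reduces the construction of spikes to a problem on circuits, which Section 5 solves. Section 6 treats graphs without parallel edges.

## 2. The affine routing model

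An *affine network* is a directed multigraph with an origin $O$, a destination $D$, and costs $c_e(x)=a_ex+b_e$, where $a_e,b_e\ge0$. A demand $\mu>0$ may use all simple paths from $O$ to $D$. We assume that such a path exists and that none has identically zero cost. A flow on the paths induces a load $x_e$ on each edge.

### 2.1. Equilibria and active networks

A flow is a *Wardrop equilibrium* if it uses only paths of minimum cost. This minimum is denoted by $\lambda(\mu)$. The *active network* $\widehat{\mathcal E}(\mu)$ is the set of edges that lie on a shortest path at equilibrium. We use two results of Cominetti et al. (2024a), numbered as in the arXiv version.

* **(F1)** (Proposition 3.1.) All equilibria at a given demand have the same edge costs. The function $\lambda$ is continuous and nondecreasing.
* **(F2)** (Proposition 4.2.) If $\widehat{\mathcal E}(\mu_1)=\widehat{\mathcal E}(\mu_2)$ with $\mu_1<\mu_2$, then $\widehat{\mathcal E}$ is constant and $\lambda$ is affine on $[\mu_1,\mu_2]$.

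Thus the active networks partition $(0,\infty)$ into finitely many intervals. A *breakpoint* is a demand such that the active networks immediately to its left and right differ. There are fewer breakpoints than active networks, and $\lambda$ is affine near every other demand.

### 2.2. Social optimum and spikes

Let $\widetilde V(\mu)$ be the minimum of $\sum_e x_ec_e(x_e)$ over flows of demand $\mu$. Then

$$\mathsf{PoA}(\mu)=\frac{\mu\lambda(\mu)}{\widetilde V(\mu)}.$$

We also use the following scaling law.

* **(F3)** (Roughgarden and Tardos, 2002.) Half of an equilibrium flow at demand $2\mu$ is an optimal flow at demand $\mu$.

A *spike* is a strict local maximum of $\mathsf{PoA}$, and its *height* is the value of $\mathsf{PoA}$ there. The next fact is essentially Theorem 4.4 of Cominetti et al. (2024a). We include a short proof.

**Lemma 2.1.** *Every spike is a breakpoint.*

*Proof.* The function $\widetilde V(\mu)/\mu$ is the minimum of $\sum_e(\mu a_ex_e^2+b_ex_e)$ over flows of unit demand, so it is concave. On an open interval where $\lambda$ is affine, each set $\{\mathsf{PoA}\le p\}=\{\lambda-p\widetilde V/\mu\le0\}$ with $p>0$ is therefore an interval. This excludes a strict local maximum. ∎

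## 3. An upper bound on the number of breakpoints

Delete all edges and vertices that lie on no simple $O$–$D$ path. This does not change the game. Let $T_v(\mu)$ be the distance from $O$ to $v$ under the equilibrium edge costs. Every edge $e=(v,w)$ satisfies $T_w-T_v\le c_e(x_e)$. Call the edge *tight* if equality holds. The shortest paths are exactly the paths of tight edges, so every edge with positive load is tight.

We first prove a form of the maximum principle for monotone networks.

**Lemma 3.1.** *For every vertex $v$, the functions $T_v$ and $T_D-T_v$ are nondecreasing in the demand.*

*Proof.* Let $x,x'$ be equilibrium loads at $\mu<\mu'$, and put $\Delta_v=T_v(\mu')-T_v(\mu)$. By (F1), $0=\Delta_O\le\Delta_D$.

Consider an edge $e=(v,w)$ with $\Delta_w>\Delta_v$. If $e$ is tight at $\mu$, then $c_e(x_e)<T_w(\mu')-T_v(\mu')\le c_e(x'_e)$, so $x'_e>x_e$. Otherwise $x_e=0\le x'_e$. Symmetrically, $\Delta_w<\Delta_v$ implies $x'_e\le x_e$, with strict inequality if $e$ is tight at $\mu'$.

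Suppose that $W=\{v:\Delta_v>\Delta_D\}$ is nonempty. It contains neither terminal, and some edge entering it is tight at $\mu$. The total load entering $W$ therefore increases strictly, while the load leaving $W$ does not increase. This contradicts flow conservation. The symmetric argument excludes vertices with $\Delta_v<0$. ∎

**Proposition 3.2.** *For $m\ge n\ge3$,*

$$B(n,m)<(m+1)\sum_{i=0}^{n-3}\binom mi\le15n\Big(\frac{3m}n\Big)^{n-2}.$$

*Proof.* An edge $e=(v,w)$ is tight if and only if

$$T_w-T_v\ge b_e.\tag{3.1}$$

Indeed, a tight edge satisfies (3.1), and any other edge has zero load and $T_w-T_v<b_e$. The tight edges determine the active network, so it suffices to count the sets defined by (3.1).

By Lemma 3.1, an edge leaving $O$ or entering $D$ stays tight once it becomes tight. These edges give at most $m+1$ patterns.

For the other edges, (3.1) involves only the values of $T$ at the nonterminal vertices, modulo a common constant. So we have at most $m$ closed half-spaces in dimension at most $d=n-3$. Choose one point for each pattern and lower all the $b_e$ slightly. The chosen points then lie in distinct open cells of a hyperplane arrangement, and there are at most $\sum_{i\le d}\binom mi$ such cells.

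The last inequality follows from $m+1\le2m$ and, for $d\ge1$, from $\sum_{i\le d}\binom mi\le(\mathrm em/d)^d\le\mathrm e^3(\mathrm em/n)^d$. ∎

## 4. Circuits and the price of anarchy

### 4.1. Circuits

Our constructions are easier to describe when some flows are allowed to be negative. Write $x_+=\max\{x,0\}$.

**Definition 4.1.** A *circuit* is an acyclic directed multigraph with terminals $O$ and $D$, in which each edge has a *conductance* $g_e>0$ and a *threshold* $\theta_e\in\mathbb R$. Each edge is of one of two kinds:

* a *resistor*, with $F_e(x)=g_e(x-\theta_e)$;
* a *diode*, with $F_e(x)=g_e(x-\theta_e)_+$.

Every vertex must lie on an $O$–$D$ path of resistors. A resistor with threshold $0$ is called *linear*.

A *state* is a vector $y$ of vertex potentials such that the flows $F_e(y_w-y_v)$ on the edges $e=(v,w)$ are conserved at every nonterminal vertex. Its *tension* is $y_D-y_O$, and its *value* is the net flow from $O$ to $D$.

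Any maximum of $k$ affine functions with positive slopes is the total flow function of one resistor and at most $k-1$ diodes in parallel. We call such a set of edges a *bundle*.

**Lemma 4.2.** *Up to an additive constant, there is exactly one state with a given tension, and exactly one with a given value. These states depend continuously on that datum and on the conductances. The value $\nu(z)$ at tension $z$ is an increasing piecewise affine bijection of $\mathbb R$.*

*Proof.* Define the energy

$$E(y)=\sum_{e=(v,w)}\frac{F_e(y_w-y_v)^2}{2g_e}.$$

Its derivative with respect to $y_v$ is the net inflow at $v$. The resistors connect all vertices, so $E$ is strongly convex on $\{y_O=0\}$.

A state of tension $z$ is a minimizer of $E$ subject to $y_D=z$, and a state of value $u$ is a minimizer of $E-uy_D$. This gives existence, uniqueness and continuity, and shows that $\nu$ is a bijection. It is increasing because it is the derivative of the convex function $z\mapsto\min\{E:y_D=z\}$.

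For each set of conducting diodes, the conservation equations form a nonsingular linear system. So the state is a continuous selection among finitely many affine functions of $z$. ∎

**Definition 4.3.** A function $f$ has $N$ *peaks* if there are points $s_1<\dots<s_{3N}$ such that $f(s_{3i-1})>\max\{f(s_{3i-2}),f(s_{3i})\}$ for $i=1,\dots,N$. A circuit has $N$ *ripples* if, for some $c\in\mathbb R$ and $\rho>0$, the function

$$\Psi(z)=cz+\tfrac12\rho z^2-\nu(z)$$

has $N$ peaks.

Peaks are defined by finitely many strict inequalities. Hence, if $f$ has $N$ peaks and $f_j\to f$ pointwise, then $f_j$ has $N$ peaks for all large $j$. We use this repeatedly.

### 4.2. From ripples to spikes

On a bounded range of tensions, a circuit describes the variations of an affine network around a large flow.

**Lemma 4.4.** *Given a circuit and a compact interval $J$, there are an affine network on the same graph and constants $\nu_0,z_0$ such that, for all $z\in J$,*

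$$\nu_0+\nu(z)>0\qquad\text{and}\qquad\lambda(\nu_0+\nu(z))=z_0+z.$$

*Proof.* Let $y(z)$ be the state with $y_O=0$ and tension $z$, and let $\xi_e(z)$ be its flows. Every resistor lies on an $O$–$D$ path of resistors. So there is an $O$–$D$ flow $(I_e)$, supported on the resistors, such that $x_e=I_e+\xi_e(z)$ is positive on every resistor for all $z\in J$. On diodes $x_e=\xi_e(z)\ge0$. Let $\nu_0$ be the value of $(I_e)$.

Choose integers $h_v$ that increase strictly along edges, with $h_O=0$. For $e=(v,w)$ put

$$a_e=1/g_e,\qquad b_e=\theta_e-I_e/g_e+Q(h_w-h_v),$$

where $Q$ is so large that every $b_e$ is nonnegative. With $\pi_v=y_v(z)+Qh_v$ we get

$$c_e(x_e)=\xi_e(z)/g_e+\theta_e+Q(h_w-h_v)\ge\pi_w-\pi_v.$$

Equality holds unless $e$ is a diode with $x_e=0$. Any path decomposition of $x$ is therefore an equilibrium, and its cost is $\pi_D=z+Qh_D$. ∎

**Proposition 4.5.** *Suppose that a circuit has $N$ ripples. Add three edges from $O$ to $D$ to its graph. The resulting graph admits affine costs for which there are at least $N$ spikes, with heights as close to $4/3$ as desired.*

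*Proof.* Apply Lemma 4.4 to an interval containing the peaks of $\Psi$, and translate $z$ and $\nu$. This changes only $c$ and an additive constant in $\Psi$. We obtain an affine network $H$ and an interval $J=[R_0,R]$, with $R_0\ge0$, on which $\lambda_H(\nu(z))=z$ and $\Psi$ has $N$ peaks.

For small $\varepsilon>0$ put

$$L=1/\varepsilon,\qquad\Lambda=L+R,\qquad\kappa=18/\rho,\qquad g=2-\varepsilon(4R+\kappa c).$$

Divide every slope $a_e$ in $H$ by $\kappa\varepsilon$, and add $L$ to the cost of every edge leaving $O$. Then add three edges $e_1,e_2,e_3$ from $O$ to $D$, with costs $x$, $L+x/g$ and $\Lambda$. All estimates below hold as $\varepsilon\to0$, uniformly on $J$.

*The equilibrium.* For $z\in J$, send $L+z$ on $e_1$, $gz$ on $e_2$, nothing on $e_3$, and an equilibrium flow of demand $\kappa\varepsilon\nu(z)$ through the modified $H$. This is an equilibrium with cost $L+z$ and demand

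$$\mu(z)=L+(1+g)z+\kappa\varepsilon\nu(z).$$

The function $\mu(z)$ is strictly increasing.

*The optimum.* For small $\varepsilon$ we have $2\mu(z)>\mu(R)$. An equilibrium at demand $2\mu(z)$ consists of the one at $\mu(R)$, with the excess placed on $e_3$. By (F3), half of it is optimal at $\mu(z)$.

In this optimum the flow outside $e_3$ does not depend on $z$. The edge $e_1$ carries $\Lambda/2$. The rest of the flow outside $e_3$ amounts to $O(1)$, and it uses paths whose costs lie between $L$ and $\Lambda$. Hence

$$\widetilde V(\mu(z))=\Lambda\mu(z)-K,\qquad K=\Lambda^2/4+O(1),$$

with $K$ independent of $z$. It follows that

$$P(z):=\mathsf{PoA}(\mu(z))=\frac{\mu(z)(L+z)}{\Lambda\mu(z)-K}\longrightarrow\frac43.$$

*The derivative.* Away from the kinks of $\nu$,

$$\frac{P'}{P}=\frac1{L+z}-\frac{K\mu'}{\mu(\Lambda\mu-K)}.$$

So $P'$ has the sign of

$$\frac{\mu}{L+z}\Big(\frac{\Lambda\mu}K-1\Big)-\mu'.\tag{4.1}$$

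We have

$$\frac{\mu}{L+z}=1+2\varepsilon z+O(\varepsilon^2),\qquad
\frac{\Lambda\mu}K=4+4\varepsilon(3z-R)+O(\varepsilon^2),$$

and $\mu'=3-\varepsilon(4R+\kappa c)+\kappa\varepsilon\nu'$. Therefore (4.1) equals

$$\varepsilon\big(18z+\kappa c-\kappa\nu'(z)\big)+O(\varepsilon^2)=\kappa\varepsilon\,\Psi'(z)+O(\varepsilon^2).\tag{4.2}$$

The peaks of $\Psi$ give $N$ disjoint intervals $[s,t]\subset J$ with $\Psi'(s)>0>\Psi'(t)$. For small $\varepsilon$, (4.2) shows that $P$ has an interior maximum in each of them.

Finally, $P$ is a rational function on each of the finitely many affine pieces of $\nu$ in $J$. Since $\Psi''=\rho>0$ on each piece, (4.2) shows that for small $\varepsilon$ none of these rational functions is constant. The $N$ maxima are thus strict local maxima. ∎

## 5. Networks with many spikes

A circuit has *width* $d$ if exactly $d$ edges enter its destination and all of them are linear. We use two operations, each of which adds one vertex. The first resets the width. The second multiplies the number of ripples.

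**Lemma 5.1.** *If a circuit has $N$ ripples, then adding one vertex and one edge gives a circuit of width $1$ with $N$ ripples.*

*Proof.* Join $D$ to a new destination by a linear edge of conductance $G$. The tension at value $u$ becomes $\nu^{-1}(u)+u/G$. As $G\to\infty$, the inverses of these increasing bijections converge pointwise to $\nu$. So the peaks persist for large $G$. ∎

**Lemma 5.2.** *Let $H$ be a circuit of width $d$ with $N$ ripples, and let $k\ge1$. There is a circuit of width $d+1$ with $kN$ ripples that has one more vertex than $H$ and at most $1+k(d+1)$ more edges.*

The idea is to replace the destination by two terminals, which pull on the other vertices in opposite directions. Their net effect is that of the old destination, and a small imbalance at the old origin drives $H$. The imbalance sweeps through the relevant range in $k$ separate windows of tensions.

*Proof.* **Step 1: preparing $H$.** Denote the origin of $H$ by $o$, and add a linear edge $(o,D)$ of conductance $G$. Let $\zeta(u)$ be the tension of the enlarged circuit at value $u$. The map $s\mapsto\zeta(Gs)$ is the inverse of $z\mapsto z+\nu(z)/G$. So, as $G\to\infty$,

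$$\zeta(Gs)\to s,\qquad G\zeta(Gs)-Gs=-\nu(\zeta(Gs))\to-\nu(s).$$

Fix a large $G$ and substitute $u=Gs$. Since $H$ has $N$ ripples, there are new constants $c\in\mathbb R$ and $\rho>0$ such that

$$\Xi(u)=\zeta(u)-cu+\tfrac12\rho u^2\quad\text{has $N$ peaks.}\tag{5.1}$$

From now on $H$ denotes the enlarged circuit, which has width $d+1$. Let $w_v$ be the total conductance of the edges from $v$ to $D$. Note that $w_o>0$.

Multiplying all conductances by a positive constant preserves (5.1), with different $c$ and $\rho$. Multiplying all thresholds by $t>0$ replaces $\zeta(u)$ by $t\zeta(u/t)$, and preserves (5.1) with $\rho/t$ in place of $\rho$. We may therefore assume that

$$\sum_vw_v=1,\qquad\rho\,w_o=3.\tag{5.2}$$

Fix a compact interval $U$ containing the peaks of $\Xi$.

**Step 2: the new circuit.** Let $\varepsilon>0$ be small, and put

$$\hat c=\frac{1+\varepsilon}4,\qquad\hat\rho=\frac{\rho\varepsilon}8.$$

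For $i=1,\dots,k$ define

$$P_i(x)=\frac x2+\rho\varepsilon\Big(ix-\frac{i^2}2\Big),\qquad
\gamma_i=1+\rho\varepsilon i,\qquad
C_i=\frac12-\frac1{4\gamma_i}+\frac{\varepsilon}{4\gamma_i^2}.$$

Define $z_i$, and then $x_i$, by

$$\hat c+\hat\rho z_i-C_i=-\frac{c\,\varepsilon^2}4,\qquad z_i=x_i+2P_i(x_i).\tag{5.3}$$

Since $C_i=\hat c+\rho\varepsilon i/4+O(\varepsilon^2)$, we have

$$z_i=2i+O(\varepsilon),\qquad x_i=i+O(\varepsilon).$$

Construct a circuit $\hat H$ from $H$ as follows.

* Multiply every threshold by $\varepsilon^2$, and halve the conductances of the edges entering $D$.
* Add a new origin $O$.
* For each $v\ne o$ with $w_v>0$, add a bundle from $O$ to $v$ with flow function $w_v\max_iP_i(x)$.
* Add a bundle from $O$ to $o$ with flow function $\max_i\{w_oP_i(x)+\varepsilon(x-x_i)\}$.

This circuit has the required width and size.

We claim that, for $x=i+O(\varepsilon)$ and small $\varepsilon$, the $i$-th term attains the maximum in every bundle. For $j\ne i$ we have

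$$P_i(x)-P_j(x)=\tfrac12\rho\varepsilon(i-j)^2+O(\varepsilon^2)>0.$$

By (5.2), the corresponding difference in the bundle to $o$ is

$$\varepsilon\big(\tfrac32(i-j)^2-(i-j)\big)+O(\varepsilon^2)>0.$$

This proves the claim.

**Step 3: the states in the $i$-th window.** Let $H_i$ be $H$ with the conductances of the edges entering $D$ multiplied by $\gamma_i$. For $u\in U$, let $\eta$ be the state of $H_i$ with value $u$ and $\eta_o=0$, and write $\zeta_i(u)=\eta_D$. By Lemma 4.2, $\eta$ stays bounded and $\zeta_i(u)\to\zeta(u)$ as $\varepsilon\to0$.

Put $Y=x_i+\varepsilon u+\varepsilon^2\zeta_i(u)$, and define potentials on $\hat H$ by

$$y_O=0,\qquad y_v=x_i+\varepsilon u+\varepsilon^2\eta_v\quad(v\ne O,D),\qquad y_D=z:=Y+2P_i(Y).$$

We check that $y$ is a state. By the claim, every bundle is given by its $i$-th term. Every edge between nonterminal vertices of $\hat H$ carries $\varepsilon^2$ times its flow in $H_i$. At a nonterminal vertex $v$, the outflow to $D$ minus the inflow $w_vP_i(y_v)$ is

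$$w_v\Big(\frac{z-y_v}2-P_i(y_v)\Big)=w_v\gamma_i(Y-y_v)=\varepsilon^2\gamma_iw_v(\eta_D-\eta_v).\tag{5.4}$$

This is $\varepsilon^2$ times the flow from $v$ to $D$ in $H_i$. The only remaining term is the extra inflow at $o$, which is $\varepsilon(y_o-x_i)=\varepsilon^2u$. Since $\eta$ has value $u$, flow is conserved at every nonterminal vertex, including $o$.

By (5.3), the tension of this state satisfies

$$z-z_i=2\gamma_i(Y-x_i)=2\gamma_i\big(\varepsilon u+\varepsilon^2\zeta_i(u)\big).\tag{5.5}$$

Summing (5.4) over $v$ gives $\sum_vw_v(Y-y_v)=\varepsilon^2u/\gamma_i$. So the value of the state is

$$\hat\nu(z)=\sum_vw_v\frac{z-y_v}2=\frac{z-Y}2+\frac{\varepsilon^2u}{2\gamma_i}.$$

Substitute $\varepsilon^2u=\varepsilon(Y-x_i)-\varepsilon^3\zeta_i(u)$, and use (5.5) to eliminate $Y$. This yields the exact identity

$$\hat\nu(z)=\frac{z_i-x_i}2+C_i(z-z_i)-\frac{\varepsilon^3}{2\gamma_i}\zeta_i(u).\tag{5.6}$$

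**Step 4: counting the peaks.** Let $\hat\Psi(z)=\hat cz+\frac12\hat\rho z^2-\hat\nu(z)$. By (5.3) and (5.6), there is a number $A_i$, independent of $u$, such that

$$\hat\Psi(z)=A_i-\frac{c\,\varepsilon^2}4(z-z_i)+\frac{\rho\varepsilon}{16}(z-z_i)^2+\frac{\varepsilon^3}{2\gamma_i}\zeta_i(u).$$

By (5.5), $z-z_i=2\varepsilon u+O(\varepsilon^2)$. Hence, as $\varepsilon\to0$,

$$\frac2{\varepsilon^3}\big(\hat\Psi(z)-A_i\big)\longrightarrow-cu+\tfrac12\rho u^2+\zeta(u)=\Xi(u).$$

Moreover, $z$ is strictly increasing in $u$. So for small $\varepsilon$ the function $\hat\Psi$ has $N$ peaks within distance $O(\varepsilon)$ of $2i$. The $k$ windows are disjoint, and $\hat c$ and $\hat\rho$ do not depend on $i$. Thus $\hat H$ has $kN$ ripples. ∎

We can now prove the main result.

**Theorem 5.3.** *Let $n\ge3$, $m\ge2n$ and $\ell=\min\{n-2,\lfloor\log_2(m/n)\rfloor\}$. Then*

$$\Big(\frac{m}{8\ell n}\Big)^{n-2}\le S(n,m)\le B(n,m)\le15n\Big(\frac{3m}n\Big)^{n-2}.$$

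*The lower bound holds on acyclic multigraphs, and it holds even if only spikes of height above $4/3-\delta$ are counted, for any $\delta>0$.*

*Proof.* The last two inequalities are Lemma 2.1 and Proposition 3.2. For the first, put

$$k=\Big\lfloor\frac m{2\ell n}\Big\rfloor,\qquad q=\Big\lfloor\frac{n-2}{\ell}\Big\rfloor.$$

Since $2\ell\le2^\ell\le m/n$, we have $k\ge1$, and hence $k\ge m/(4\ell n)$. Write $n-2=r_1+\dots+r_q$ with $\ell\le r_j\le2\ell-1$.

Start with two vertices joined by the bundle $\nu(z)=\max_{1\le i\le k+1}(iz-i^2/2)$. This circuit has $k+1$ edges. It has $k$ ripples, because $z^2/2-\nu(z)=\min_i(z-i)^2/2$.

For $j=1,\dots,q$, apply Lemma 5.1 once and then Lemma 5.2 exactly $r_j-1$ times. A round with $r_j=r$ adds $r$ vertices and multiplies the number of ripples by $k^{r-1}$. The number of edges it adds is at most

$$1+\sum_{d=1}^{r-1}\big(1+k(d+1)\big)\le kr^2.$$

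Finally apply Proposition 4.5. The resulting network has $n$ vertices and at least $k^{n-1-q}$ spikes of the required height. Its number of edges is at most

$$k+4+k(2\ell-1)(n-2)\le2\ell kn\le m.$$

If $\ell=n-2$, then $q=1$ and there are at least $k^{n-2}$ spikes. Otherwise $k\le m/(2n)<2^\ell$, so $k^q\le2^{n-2}$. In both cases there are at least $(k/2)^{n-2}$ spikes. ∎

**Corollary 5.4.** *For fixed $n\ge3$, both $S(n,m)$ and $B(n,m)$ are $\Theta(m^{n-2})$. As $m/n\to\infty$, both are $(m/n)^{(1+o(1))(n-2)}$, uniformly in $n\ge3$.*

**Example 5.1.** For $n=4$ the construction gives a Wheatstone network in which the bridge and the two edges leaving $O$ are bundles, together with three direct edges. It has at most $3k+6$ edges and at least $k^2$ spikes. By contrast, a series-parallel network has no more breakpoints than edges (Cominetti et al., 2024a, Proposition 3.10).

## 6. Examples without parallel edges

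Subdividing the bundles of Section 5 would cost one vertex per edge. We instead attach all diodes to a shared set of vertices, whose potentials are held near zero. Each factor $k$ then costs two vertices.

**Theorem 6.1.** *For all integers $r\ge1$ and $k\ge2$, there is an acyclic affine network without parallel edges that has $2r+2k+6$ vertices and at least $k^r$ spikes. The heights of these spikes can be taken arbitrarily close to $4/3$.*

*Proof.* **Step 1: a system of equations.** Let $A$ be the adjacency matrix of the undirected path $0,1,\dots,r+1$, and put $M=(I+A/10)^{-1}$. This matrix is symmetric. By the Neumann series, the absolute values in each row of $M-I$ sum to at most $1/4$. Hence

$$d_j:=M_{jj}-\sum_{i\ne j}|M_{ij}|\ge\frac34.$$

Put $\beta=1/(4k)$ and $\psi_{r+1}(t)=-\beta t_+$. For $1\le j\le r$, and for numbers $\delta_j>0$ chosen below, let $\psi_j$ be the continuous function such that

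$$\psi_j(t)=\beta(t-i\delta_j)\quad\text{whenever }|t-i\delta_j|\le\delta_j/4,\qquad i=1,\dots,k,$$

with slope $-\beta$ between these intervals and slope $\beta$ on the two remaining half-lines. Consider the system

$$(My)_j=\psi_j(y_j),\qquad j=1,\dots,r+1.\tag{6.1}$$

The relation $f=My$ is equivalent to $y_j=f_j+(f_{j-1}+f_{j+1})/10$ for all $j$, where $f_{-1}=f_{r+2}=0$. We can therefore solve (6.1) backwards. Take $\mathbf i=(i_1,\dots,i_r)\in\{1,\dots,k\}^r$ and $s\in[-1,1]$. Start from $y_{r+1}=s$ and $f_{r+1}=-\beta s_+$. For $j=r,\dots,0$ put

$$f_j=10(y_{j+1}-f_{j+1})-f_{j+2},\qquad
y_j=\begin{cases}i_j\delta_j+f_j/\beta&\text{if }j\ge1,\\ f_0+f_1/10&\text{if }j=0.\end{cases}$$

Then $f=My$. Since $f_j$ does not depend on $\delta_1,\dots,\delta_j$, we can choose $\delta_r,\dots,\delta_1$ in turn so that $|f_j|/\beta\le\delta_j/4$ for all $\mathbf i$ and $s$. Each resulting vector $y(\mathbf i,s)$ solves (6.1), and different $\mathbf i$ give different solutions.

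The vectors $y$ and $f$ are affine in $s$ on $[-1,0]$ and on $[0,1]$. Denote their derivatives by $p^-,q^-$ on the first interval and by $p^+,q^+$ on the second. These derivatives do not depend on $\mathbf i$. For either sign,

$$q_{r+1}\le0,\qquad q_r\ge10,\qquad q_{j-1}=10(4k-1)q_j-q_{j+1}\quad(1\le j\le r).$$

So $q_0>\dots>q_r>0$, and therefore $p_0^\pm>0$.

By the symmetry of $M$, we have $\langle p^-,q^+\rangle=\langle p^+,q^-\rangle$. The terms with $1\le j\le r$ cancel, because $q_j^\pm=\beta p_j^\pm$. Also $p^\pm_{r+1}=1$, $q^-_{r+1}=0$ and $q^+_{r+1}=-\beta$. What remains is $p_0^-q_0^+-\beta=p_0^+q_0^-$, so

$$q_0^+/p_0^+>q_0^-/p_0^-.\tag{6.2}$$

**Step 2: the circuit.** Take vertices $v_j,\bar v_j$ for $0\le j\le r+1$, with $D=v_0$ and $O=\bar v_0$. Add $k$ *upstream hubs* and $k$ *downstream hubs*. Order the vertices as follows: $O$, the upstream hubs, the other $v_j$ and $\bar v_j$, the downstream hubs, $D$. Every edge is oriented forward in this order. The orientation of a linear edge does not affect the conservation equations.

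There are three groups of edges.

(a) For $i<j$ with $M_{ij}<0$, join $v_i$ with $v_j$ and $\bar v_i$ with $\bar v_j$. If $M_{ij}>0$, join $v_i$ with $\bar v_j$ and $\bar v_i$ with $v_j$. These edges are linear, with conductance $|M_{ij}|$. When each $v_j$ has potential $y_j$ and each $\bar v_j$ has potential $-y_j$, they give a net inflow $(My)_j-d_jy_j$ at $v_j$, and the opposite at $\bar v_j$.

(b) For $j\ge1$ put $\varphi_j(t)=d_jt-\psi_j(t)$. This function has at most $k-1$ convex and $k-1$ concave kinks, and at each of them the slope changes by at most $2\beta$. So it can be written as

$$\varphi_j(t)=gt+g'+\sum_i\alpha_i(t-t_i)_+-\sum_i\alpha_i'(t_i'-t)_+,$$

with positive coefficients $\alpha_i,\alpha'_i$, at most $k-1$ terms in each sum, and $g\ge d_j-(2k-1)\beta>0$.

When the hubs have potential $0$ and $v_j$ has potential $t$, the following edges give a net inflow $\varphi_j(t)$ at $v_j$:

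* for the affine part, a resistor from an upstream hub and a resistor to a downstream hub, each of conductance $g/2$;
* for the first sum, diodes from distinct further upstream hubs;
* for the second sum, diodes to distinct further downstream hubs.

The function $-\varphi_j(-t)$ has the same form, and we realize it in the same way at $\bar v_j$.

(c) For every hub $h$, add linear edges $(O,h)$ and $(h,D)$ of conductance $G$.

This is a circuit with $2r+2k+4$ vertices. It has no parallel edges and no edge $(O,D)$. Let $\nu_G$ be its value function.

**Step 3: the ripples.** Fix $z$, and give $O$ and $D$ the potentials $-z/2$ and $z/2$. The edges in (c) contribute $G\sum_hy_h^2$ plus a constant to the energy. As $G\to\infty$, the state therefore converges to the unique minimizer of the remaining energy subject to $y_h=0$ at all hubs.

Compute the value as the average of the outflow from $O$ and the inflow into $D$. The edges in (c) contribute exactly $kGz$ to this average. Hence the limit

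$$\nu_\infty(z)=\lim_{G\to\infty}\big(\nu_G(z)-kGz\big)$$

exists.

Suppose that $y$ solves (6.1) and that $z=2y_0$. With the hubs at $0$, the potentials $\pm y_j$ conserve flow at every $v_j$ and $\bar v_j$ with $j\ge1$. They are thus the constrained minimizer, and

$$\nu_\infty(2y_0)=(My)_0-d_0y_0.$$

By uniqueness of the minimizer, the $k^r$ tensions $2y_0(\mathbf i,0)$ are distinct. At each of them, $\nu_\infty$ has left slope $\sigma^-$ and right slope $\sigma^+$, where $\sigma^\pm=(q_0^\pm/p_0^\pm-d_0)/2$. By (6.2), $\sigma^-<\sigma^+$.

Choose $c\in(\sigma^-,\sigma^+)$. Then $cz-\nu_\infty(z)$ has $k^r$ strict local maxima, and hence $k^r$ peaks. For small $\rho>0$ and large $G$, the function $(c+kG)z+\frac12\rho z^2-\nu_G(z)$ also has $k^r$ peaks. So the circuit has $k^r$ ripples.

Apply Proposition 4.5, and subdivide two of the three new edges. ∎

**Corollary 6.2.** *Among affine networks with at most $n$ vertices and no parallel edges, the largest number of spikes and the largest number of breakpoints both lie between $n^{(1/2-o(1))n}$ and $n^{(1+o(1))n}$.*

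*Proof.* Use Theorem 6.1 with $k=\lceil n/\log n\rceil$ and $r=\lfloor n/2\rfloor-k-3$. For the upper bound, use Lemma 2.1 and Proposition 3.2 with $m=n^2$. ∎

**Remark 6.1.** These results count spikes and give no lower bound on the depth of the valleys between them. In our examples the valleys are shallow, and the cost coefficients span many orders of magnitude. Two gaps remain: the factor $\ell$ in the base of Theorem 5.3 when $n$ grows, and the constant in the exponent of Corollary 6.2.

## 7. List of symbols

| Symbol | Meaning |
|---|---|
| $a_e,\ b_e$ | slope and intercept of the cost of edge $e$ |
| $B(n,m)$ | largest number of breakpoints |
| $\widehat{\mathcal E}(\mu)$ | active network |
| $g_e,\ \theta_e$ | conductance and threshold of a circuit edge |
| $m,\ n$ | numbers of edges and of vertices |
| $O,\ D$ | origin and destination |
| $S(n,m)$ | largest number of spikes |
| $T_v$ | equilibrium distance from $O$ to $v$ |
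| $\widetilde V$ | optimal social cost |
| $y,\ z$ | potentials and tension of a state |
| $\lambda,\ \mu$ | equilibrium cost and demand |
| $\nu(z)$ | value of a circuit at tension $z$ |
| $\Psi$ | function whose peaks define the ripples |
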